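# Portfolio Management without Probabilities, under Price Impact and against Arbitrary Rivals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Flåm has proposed a statistics-free rule for learning a log-optimal portfolio from exogenous returns. Here the returns are endogenous, and the learner faces rivals who may use any non-anticipating strategy. Assets are finite in number and shocks are i.i.d. Crowding into an asset neither raises its yield per unit nor lowers its total payoff. If assets are long-lived, some equilibrium must hold them all. No moment condition is imposed. For nonincreasing step sizes $s_t$ with infinite sum, the rule reaches log-optimality almost surely in all such markets, against all rivals, if and only if $\sum s_t^2<\infty$. For markets with a unique log-optimal portfolio the exact condition is $s_t\sqrt t\to0$. For markets without price impact it is $s_t\log t\to0$.

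*Keywords:* log-optimal portfolio, price impact, evolutionary finance, replicator dynamics, stochastic approximation, manipulation.

*JEL Classification:* C62, C73, D83, G11.

## 1. INTRODUCTION

Picture a saver who knows no statistics. After each period he shifts a little money towards the assets that have just beaten his own portfolio. Now place him among rivals who know the odds, know his rule, and are rich enough to set the prices from which he learns. *Will he still find a growth-optimal portfolio, or can they lead him astray for ever?*

The rule is due to Flåm [10]. His main theorem says that its cluster points are almost surely log-optimal. It requires exogenous returns with a fixed conditional law, square-summable step sizes with infinite sum, and square-integrable ratios between the returns of any two assets. The last requirement excludes an asset that may default while another pays.

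This paper removes the moment condition and lets returns respond to everybody's investment, in markets with i.i.d. shocks and the monotone price impact described in Section 2. It also determines exactly which nonincreasing step sizes work. Besides $\sum s_t=\infty$, the necessary and sufficient conditions are these:

| Class of markets | Condition |
|---|---|
| all markets of Section 2 | $\sum s_t^2<\infty$ |
| those with a unique log-optimal portfolio | $s_t\sqrt t\to0$ |
| those without price impact | $s_t\log t\to0$ |

The idea is that false prices cost money. Rivals can mislead the learner only by handing him wealth, and they must first win that wealth from his errors.

Several strands of literature meet here. In statistics the rule is the quasi-Bayes or predictive recursion [13], [11]. Dixit and Martin [6] weakened its moment condition, to one that is automatic with finitely many assets, for the steps $c/(t+1)$ with $c<2/9$. In on-line learning it is Soft-Bayes, whose regret Orseau, Lattimore and Legg [12] bounded without restricting the returns. For sub-Gaussian noise, logarithmic step conditions are classical [2]. None of these works has a price mechanism.

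Evolutionary finance has one [3], [8], and it supplies strategies that survive against arbitrary rivals, with long-lived assets [1], mixed exogenous and endogenous assets [14], or endogenous payoffs [9]. Those strategies are computed from the law of the payoffs. Easley, Kolumbus and Tardos [7] study learners who trade Arrow securities, where prices cancel from wealth ratios. Brânzei, Devanur and Rabani [4] prove convergence of the related proportional response dynamics in deterministic economies where all agents follow it. That learners can be steered by an opponent is a theme of [5]. I know of no earlier convergence theorem for Flåm's rule against arbitrary price-setting rivals, nor of the first two thresholds above.

Section 2 describes the market, and Section 3 shows that its equilibria are evolutionary stable. Section 4 states the theorem and proves convergence. Section 5 shows that the conditions cannot be relaxed.

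## 2. THE SETTING AND THE INVESTMENT RULE

Let $A$ be a finite set of assets and $\mathbb P$ the simplex of portfolios on $A$, with the $\ell_1$ norm. A portfolio is *interior* if it holds every asset. The learner starts from a fixed interior $p_0$. Having seen the gross returns $X_{t+1}\in\mathbb R_+^A$, he sets

$$p_{t+1}^a=p_t^a+s_tp_t^a\left[\frac{X_{t+1}^a}{\langle p_t,X_{t+1}\rangle}-1\right].\tag{1}$$

The step sizes $s_t\in(0,1)$ are deterministic. In [10] they satisfy

$$\text{(I)}\ \sum s_t=\infty,\qquad\text{(II)}\ \sum s_t^2<\infty.\tag{2}$$

Note that $p_{t+1}\ge(1-s_t)p_t$ and $\|p_{t+1}-p_t\|\le2s_t$.

**Yields.** Information is a filtration $(\mathcal F_t)$, and $E_t:=E[\,\cdot\,|\mathcal F_t]$. The shock $\xi_{t+1}$ is $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and distributed as a generic $\xi$. When a share $z\in(0,1]$ of all capital sits in asset $a$, that asset yields $Y^a(z,\xi)\in[0,\infty)$ per unit, measurably in $\xi$. Its total payoff is $D^a(z,\xi):=zY^a(z,\xi)$. Assume for every $\xi$ that

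$$Y^a\text{ is nonincreasing in }z,\quad D^a\text{ is nondecreasing in }z,\quad\sum_aY^a(1,\xi)>0.\tag{3}$$

Then $Y^a$ and $D^a$ are continuous in $z$. Extend them to $z=0$ by their limits, allowing $Y^a(0,\xi)=\infty$. For given $\xi$, either $Y^a$ vanishes identically or it is everywhere positive. In the latter case call $a$ *active*. For $m\in\mathbb P$ write, suppressing $\xi$,

$$Y(m):=\big(Y^a(m^a)\big)_{a\in A},\qquad M(m):=\sum_aD^a(m^a).$$

**Rivals.** The learner owns the share $w_t$ of all wealth, with $w_0\in(0,1]$ fixed. The others together hold an arbitrary $\mathcal F_t$-measurable portfolio $r_t$. The market portfolio $m_t$ and the share $w_t$ obey

$$m_t=w_tp_t+(1-w_t)r_t,\qquad w_{t+1}=w_t\frac{\langle p_t,X_{t+1}\rangle}{\langle m_t,X_{t+1}\rangle}.\tag{4}$$

**Returns.** For a constant $\rho\in[0,1)$, and with yields evaluated at $\xi_{t+1}$,

$$X_{t+1}^a=Y^a(m_t^a)+\frac{\rho}{1-\rho}\,M(m_t)\,\frac{m_{t+1}^a}{m_t^a}.\tag{5}$$

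If $\rho=0$, the return is just the yield. If $\rho>0$, assets are long-lived, everybody reinvests the fraction $\rho$ of his wealth, and the second term is the resale value. Indeed, total invested capital then grows by the factor $\rho M(m_t)/(1-\rho)$, and $m^a_t$ is the relative price of asset $a$.

A *play* is any adapted process satisfying (1), (4) and (5). In every play $w_t>0$, and $p_t,m_t$ are interior.¹

The choice $Y^a=D^a(\xi)/z$ gives the standard dividend models with short-lived [8] or long-lived [1] assets. Affine payoffs and isoelastic yields $\alpha^a(\xi)z^{-\beta}$, $0\le\beta\le1$, also satisfy (3). The market is *without impact* if $\rho=0$ and $Y$ does not depend on $z$. That is the setting of [10].²

> ¹ When $\rho>0$, the equations determine $m_{t+1}$ implicitly. Since $w_{t+1}p_{t+1}$ is linear in $X_{t+1}/\langle m_t,X_{t+1}\rangle$, for given $r_{t+1}$ and $\xi_{t+1}$ they make $m_{t+1}$ the fixed point of an affine $\rho$-contraction of $\mathbb P$. So every adapted $(r_t)$ generates a play.
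>
> ² There the conditional law of $X_{t+1}$ is said to depend at most on $p_t$, but it is used as the fixed law of a generic $X$. The weaker reading would not suffice. Let one fair toss decide whether $X_t=(2,1)$ for ever or $X_t=(1,2)$ for ever. From $p_0=(\frac12,\frac12)$, which is the unconditioned optimum, $p_t$ reveals the toss and tends to a vertex.

## 3. EQUILIBRIUM, LOG-OPTIMAL AND EVOLUTIONARY STABLE PORTFOLIOS

*What should the learner hope to find?* Call $\bar p\in\mathbb P$ an *equilibrium* if almost surely (a.s.) $\bar Y:=Y(\bar p)$ is finite and $\bar M:=\langle\bar p,\bar Y\rangle>0$, and

$$E[\bar Y^a/\bar M]\le1\quad\text{for all }a\in A.\tag{6}$$

These are the Kuhn–Tucker conditions for $\bar p$ to be log-optimal for the returns that it induces, namely $\bar X^a:=\bar Y^a+\rho\bar M/(1-\rho)$. By Jensen's inequality, $E\log(\langle p,\bar X\rangle/\langle\bar p,\bar X\rangle)\le0$, with equality exactly on the compact set

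$$\mathbb L:=\{p\in\mathbb P:\ \langle p,\bar Y\rangle=\bar M\ \text{a.s.}\}.$$

The members of $\mathbb L$ are the *log-optimal portfolios*. The set is a singleton when no asset is redundant. Without impact it coincides with the set of equilibria and with the log-optimal set of [10]. In the dividend models the equilibrium is the Kelly rule $\bar p^a=E[D^a/\sum_bD^b]$.

Fixed points of this kind are constructed in [9], [14]. A short argument covers all of (3).

**Proposition 3.1.** (Existence) *An equilibrium exists.*

**Proof.** For $0<\varepsilon<1$ the map $m\mapsto\big(\varepsilon/|A|+(1-\varepsilon)E[D^a(m^a)/M(m)]\big)_a$ sends $\{m\in\mathbb P:\min_am^a\ge\varepsilon/|A|\}$ continuously into itself. By Brouwer's theorem it has a fixed point $m_\varepsilon$, and

$$E[Y^a(m_\varepsilon^a)/M(m_\varepsilon)]\le1/(1-\varepsilon).$$

Let $m_\varepsilon\to\bar p$ along a sequence $\varepsilon\to0$. By Fatou's lemma, the lower limits of these ratios have mean at most 1, so they are a.s. finite. Some asset is active and $M(\bar p)<\infty$. Hence a.s. $M(\bar p)>0$ and $Y(\bar p)$ is finite. Therefore $M(\bar p)=\langle\bar p,Y(\bar p)\rangle$, and (6) holds. □

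Fix an equilibrium $\bar p$, and discard the null set of shocks excluded in its definition. Put

$$Q(m):=\frac{M(m)}{\sum_{a:\bar p^a>0}\bar p^aY^a(m^a)},\qquad h(m):=E\sqrt{Q(m)}.$$

The denominator lies in $(0,\infty]$, so $Q$ is finite and continuous on $\mathbb P$. It compares the yield of the market with that of $\bar p$ when the market holds $m$.

**Proposition 3.2.** (Evolutionary stability) *The function $h$ is continuous and $h\le1$. Moreover, $h(m)=1$ iff $m$ is an equilibrium, and then $Y(m)=\bar Y$ and $M(m)=\bar M$ a.s. In particular, $\mathbb L$ does not depend on the choice of $\bar p$, and it contains all equilibria.*

**Proof.** Fix $\xi$, divide all yields by $\bar M$, and let sums run over active assets. Put

$$\theta^a:=\bar p^a\bar Y^a,\quad d^a:=D^a(m^a),\quad\nu^a:=\bar Y^a/Y^a(m^a),\quad N:=\sum d^a,\quad C:=\sum\theta^a\nu^a.$$

Then $\sum\theta^a=1$ and $d^a\nu^a=m^a\bar Y^a$. By (3), every term of

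$$J:=\sum(\nu^a-1)(d^a-\theta^a)=1+\langle m,\bar Y\rangle-N-C$$

is nonnegative. Now $Q(m)$ is $N$ times the $\theta$-weighted harmonic mean of the $\nu^a$, whose arithmetic mean is $C$. Thus

$$\sqrt{Q(m)}\le\sqrt{NC}\le\frac{N+C}2\le\frac{1+\langle m,\bar Y\rangle}2.\tag{7}$$

By (6) and dominated convergence, $h\le1$ and $h$ is continuous.

Suppose $h(m)=1$. Then equality holds a.s. throughout (7). So $J=0$, $N=C=\sqrt{Q(m)}>0$, and $\nu^a=C$ whenever $\theta^a>0$. If $C\ne1$, then $J=0$ forces $d^a=\theta^a$ for all those $a$, whence $N\ge1$. In either case $\sqrt{Q(m)}\ge1$. Since its mean is 1, we get $N=C=1$ a.s.

An active asset with $\theta^a=0$ has $\bar p^a=0$. Either $m^a=0$, and $\nu^a=1$ trivially, or $d^a>0$, and $\nu^a=1$ because $J=0$. Hence $Y(m)=\bar Y$ and $M(m)=\bar M$ a.s., so $m$ is an equilibrium.

Conversely, an equilibrium $m$ has $E[1/Q(m)]\le1$. Jensen's inequality then gives $h(m)\ge1$. □

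The same use of Jensen's inequality shows that $E[1/Q(m)]>1$ for every interior $m$ that is not an equilibrium. Without impact, this is the evolutionary stability inequality of [10].

## 4. CONVERGENCE

From here on, *a market with $\rho>0$ is assumed to have an interior equilibrium*, and in that case $\bar p$ denotes one. This is automatic if $D^a(0,\xi)>0$ with positive probability for each $a$, as in the dividend models where every asset sometimes pays.

Call the step sizes *safe* for a class of markets if $\operatorname{dist}(p_t,\mathbb L)\to0$ a.s. in every play of every market in that class. Equivalently, all cluster points of (1) are a.s. log-optimal.

**Theorem 4.1.** (Global convergence to log-optimality) *A nonincreasing sequence $(s_t)$ is safe*

**(a)** *for all markets iff $\sum s_t=\infty$ and $\sum s_t^2<\infty$;*

**(b)** *for all markets with a unique log-optimal portfolio iff $\sum s_t=\infty$ and $s_t\sqrt t\to0$;*

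**(c)** *for all markets without impact iff $\sum s_t=\infty$ and $s_t\log t\to0$.*

*Moreover, for markets without impact, any sequence, monotone or not, is safe if $\sum s_t=\infty$ and $\sum e^{-c/s_t}<\infty$ for every $c>0$.*

Since $e^{-x}\le2/x^2$, the last statement contains the theorem of [10], without its moment condition.³ Sufficiency is proved in this section and necessity in the next.

> ³ The proof in [10] expands a squared Euclidean distance and omits the factor $p_t^a$ in the increment (1). It is not used here.

Let $K(p):=\sum_{a:\bar p^a>0}\bar p^a\log(\bar p^a/p^a)$ be the relative entropy, and let $\Delta$ denote the increment from $t$ to $t+1$. Define

$$Z_{t+1}:=\frac{\langle\bar p,X_{t+1}\rangle}{\langle p_t,X_{t+1}\rangle}\in(0,\infty),\qquad\psi(Z):=z-1-\log z\quad\text{with }z:=\min\{Z,2\}.$$

Thus $\psi\ge0$, and $\psi(Z_n)\to0$ only if $Z_n\to1$.

The first lemma is pathwise. It is a relative of the reverse Jensen inequality in [12], and it replaces all moment conditions.

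**Lemma 4.2.** (One step of learning) *Let $\mu$ be the least positive coordinate of $\bar p$. If $s_t\le\mu/2$, then*

$$\Delta K(p_t)/s_t+\log Z_{t+1}\le-\psi(Z_{t+1})+3s_t/\mu.$$

**Proof.** Drop the time index and put $R^a:=X^a/\langle p,X\rangle$ and $\kappa:=s/\mu\le1/2$. We have $1-s+sR^a\ge(1-s)(1+sR^a)$. Bernoulli's inequality gives

$$\prod_a(1+sR^a)^{\bar p^a/\mu}\ge\prod_a(1+\kappa\bar p^aR^a)\ge1+\kappa Z.$$

Since $-\log(1-s)\le s+s^2$, it follows that

$$\Delta K/s+\log Z\le1+s+f(Z),\qquad f(Z):=\log Z-\kappa^{-1}\log(1+\kappa Z).$$

The function $f$ decreases on $[2,\infty)$. So $f(Z)\le f(z)\le\log z-z+2\kappa$ for $z=\min\{Z,2\}$. □

Next consider wealth. Write $Q_{t+1}:=Q(m_t,\xi_{t+1})$. By (5),

$$\frac{\langle\bar p,X_{t+1}\rangle}{\langle m_t,X_{t+1}\rangle}=(1-\rho)\frac1{Q_{t+1}}+\sum_a\rho\bar p^a\frac{m_{t+1}^a}{m_t^a}.$$

This is an arithmetic mean with weights $1-\rho$ and $\rho\bar p^a$. Let $G_{t+1}\ge0$ be the logarithm of its ratio to the corresponding geometric mean. Then (4) gives the identity

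$$\Delta\big[\log(1/w_t)-\rho K(m_t)\big]=\log Z_{t+1}+(1-\rho)\log Q_{t+1}-G_{t+1}.\tag{8}$$

Correcting log wealth by an entropy of prices is a device from evolutionary finance; compare [1]. Finally put

$$\zeta_{t+1}:=(1-\rho)\log Q_{t+1}-G_{t+1}-\psi(Z_{t+1}).$$

For $\varepsilon\in(0,1]$ let $\chi_t:=1$ if $\operatorname{dist}(p_t,\mathbb L)\ge\varepsilon$, and $\chi_t:=0$ otherwise.

**Lemma 4.3.** (No prices can hide an error) *For each $\varepsilon$ there is $\gamma>0$ such that, in every play, $\eta_{t+1}:=\zeta_{t+1}+\gamma\chi_t$ satisfies $E_te^{\eta_{t+1}/2}\le1$.*

**Proof.** Regard $\zeta_{t+1}$ as a function $\zeta(p,m,m',\xi)$ of the interior portfolios $p_t,m_t,m_{t+1}$ and the shock. Let $\phi(p,m,\xi):=\sup_{m'}\zeta$. This is measurable because $\zeta$ is continuous in $m'$. With $g(p,m):=Ee^{\phi/2}$, independence gives $E_te^{\zeta_{t+1}/2}\le g(p_t,m_t)$. Also

$$g(p,m)\le E\,Q(m)^{(1-\rho)/2}\le h(m)^{1-\rho}\le1.$$

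By compactness, it suffices to show that $g(p_n,m_n)\to1$ and $(p_n,m_n)\to(p,m)$ imply $p\in\mathbb L$.

Along such a sequence $h(m_n)\to1$, so $h(m)=1$. By Proposition 3.2, a.s. $Y(m_n)\to\bar Y$, $M(m_n)\to\bar M$ and $Q(m_n)\to1$. The nonnegative variables $Q(m_n)^{(1-\rho)/2}-e^{\phi(p_n,m_n,\xi)/2}$ have means tending to zero. So along a subsequence $\phi(p_n,m_n,\xi)\to0$ a.s.

Fix a shock for which these limits hold, and choose $m_n'$ with $\zeta(p_n,m_n,m_n',\xi)\to0$. The corresponding $G_n$ and $\psi(Z_n)$ tend to zero, so $Z_n\to1$.

If $\rho>0$, all weights in the above mean are fixed and positive. We can write $G_n=\sum_i\omega_i(x_i-1-\log x_i)$, where the $\omega_i$ are the weights and the $x_i$ are the averaged numbers divided by their arithmetic mean. Hence every $x_i\to1$. One of the averaged numbers is $1/Q(m_n)\to1$, so $m_n'^a/m_n^a\to1$ for all $a$.

Thus, whether or not $\rho>0$, the returns (5) tend to $\bar X$. From $Z_n\to1$ we get $\langle p,\bar X\rangle=\langle\bar p,\bar X\rangle$. This holds for almost every shock, so $p\in\mathbb L$. □

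Ville's inequality says that a nonnegative supermartingale started at $x$ ever exceeds $y$ with probability at most $x/y$. Let $0\le c_t\le c$ be constants for $t\ge u$. By Lemma 4.3 and Jensen's inequality, $\exp\big(\sum_{t=u}^{v-1}c_t\eta_{t+1}/(2c)\big)$ is a supermartingale in $v$. Therefore

$$\Pr\Big\{\sup_v\sum_{t=u}^{v-1}c_t\eta_{t+1}>x\Big\}\le e^{-x/(2c)}.\tag{9}$$

**Proof of sufficiency in Theorem 4.1.** In all cases $s_t\to0$, so Lemma 4.2 applies from some date on.

*A Lyapunov function for (a) and (b).* Put

$$\sigma_t:=\frac{s_t}{1-\rho s_t},\qquad B_t:=\log\frac1{w_t}-\rho K(m_t)+\rho K(p_t),\qquad V_t:=K(p_t)+\sigma_tB_t.$$

The sequence $\sigma_t$ is nonincreasing, and eventually $s_t\le\sigma_t\le2s_t$. Since $m_t\ge w_tp_t$, we have $B_t\ge(1-\rho)\log(1/w_t)\ge0$. Think of $B_t$ as the rivals' budget for deception. A budget term is also added to an entropy in [4]; here its weight must follow the step size.

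Adding Lemma 4.2 to (8) cancels $\log Z_{t+1}$ and gives $\Delta K(p_t)/\sigma_t+\Delta B_t\le\zeta_{t+1}+3s_t/\mu$. Hence

$$\Delta V_t\le\sigma_t\eta_{t+1}-\gamma\sigma_t\chi_t-(\sigma_t-\sigma_{t+1})B_{t+1}+3\sigma_t^2/\mu.$$

Apply (9) with $c_t=\sigma_t$, $c=\sigma_u$ and $x=4\sigma_u\log u$. By the Borel–Cantelli lemma, a.s. for all large $u$ and all $v>u$,

$$V_v+H(u,v)\le V_u+\frac3\mu\sum_{t=u}^{v-1}\sigma_t^2+4\sigma_u\log u,\tag{10}$$

where

$$H(u,v):=\sum_{t=u}^{v-1}\big[\gamma\sigma_t\chi_t+(\sigma_t-\sigma_{t+1})B_{t+1}\big]\ge0.$$

The portfolio moves slowly. For large $u$,

$$\sum_{t=u}^{v-1}s_t\ge1\ \text{ and }\max_{u\le t\le v}\operatorname{dist}(p_t,\mathbb L)\ge2\varepsilon\quad\Longrightarrow\quad\sum_{t=u}^{v-1}s_t\chi_t\ge\varepsilon/3.\tag{11}$$

This is clear if $\chi_t=1$ throughout. Otherwise the path passes between distances below $\varepsilon$ and at least $2\varepsilon$. That takes steps of total size at least $\varepsilon/2$, and the passage can be chosen so that $\chi_t=1$ at all but one of them.

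*Part (a).* Let $v\to\infty$ in (10) to get $\sum s_t\chi_t<\infty$. By (11) and (I), eventually $\operatorname{dist}(p_t,\mathbb L)<2\varepsilon$. Let $\varepsilon\to0$ along a sequence.

*Part (b).* Now $\mathbb L=\{\bar p\}$. Given $\delta>0$, choose $\varepsilon$ so that $\|p-\bar p\|<2\varepsilon$ implies $K(p)\le\delta$. For large $u$ let $v=v(u)$ be the first date with both

$$\sum_{t=u}^{v-1}s_t\ge1\qquad\text{and}\qquad\sigma_v\le\sigma_u/2.$$

One of these fails at $v-1$. So $\sum_{t=u}^{v-1}\sigma_t^2\le\max\{4\sigma_u,\,4v\sigma_{v-1}^2\}$, which tends to zero as $u\to\infty$. Also $\sigma_u\log u\to0$. Thus the error terms in (10) are $o(1)$, uniformly over subintervals of $[u,v]$. There are three cases.

1. At some date in $[u,v]$, $\|p_t-\bar p\|\ge2\varepsilon$. Then $H(u,v)\ge\gamma\varepsilon/3$ by (11).
2. Throughout $[u,v]$, $\sigma_tB_t>\delta$. Then $H(u,v)\ge(\sigma_u-\sigma_v)\delta/\sigma_u\ge\delta/2$.
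3. Neither holds. Then $V_t\le2\delta$ at some date in $[u,v]$, so $V_v\le2\delta+o(1)$.

With $\beta:=\min\{\gamma\varepsilon/3,\delta/2\}$, it follows that

$$V_v\le\max\{2\delta,V_u-\beta\}+o(1),\qquad\max_{u\le t\le v}V_t\le V_u+o(1).$$

Iterating along $u,v(u),v(v(u)),\dots$ gives $\limsup V_t\le2\delta$. Hence $K(p_t)\to0$ a.s., and $p_t\to\bar p$ by Pinsker's inequality $\|p-\bar p\|^2\le2K(p)$.

*Part (c) and the last statement.* If $s_t\log t\to0$, then $\sum e^{-c/s_t}<\infty$ for all $c>0$. So it is enough to prove the last statement.

Without impact the rivals do not affect $p_t$, so we may take $w_t=1$ and $m_t=p_t$. Then $Q_{t+1}=1/Z_{t+1}$ and $G_{t+1}=0$. Every $\bar p\in\mathbb L$ is an equilibrium. Writing $K(\bar p,\cdot)$ for its entropy, Lemma 4.2 reads

$$\Delta K(\bar p,p_t)\le s_t\eta_{t+1}-\gamma s_t\chi_t+3s_t^2/\mu.$$

Given $\delta>0$, the open sets $\{p:K(\bar p,p)<\delta\}$, $\bar p\in\mathbb L$, cover $\mathbb L$. Choose a finite subcover, indexed by $F\subseteq\mathbb L$, and put $\lambda(p):=\min_{\bar p\in F}K(\bar p,p)$. Choose $\varepsilon$ so that $\operatorname{dist}(p,\mathbb L)<\varepsilon$ implies $\lambda(p)<\delta$. Take $\gamma$ and $\mu$ valid for all of $F$.

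Cut the late dates into consecutive blocks on each of which $\delta\le\sum s_t\le2\delta$. By (9), the sum of $s_t\eta_{t+1}$ over a block exceeds $\gamma\delta/4$ with probability at most $\exp(-\gamma\delta/(8\hat s))$, where $\hat s$ is the largest step in the block. These probabilities are summable. So a.s., for all $\bar p\in F$, this happens in only finitely many blocks.

Consequently $\lambda$ falls by at least $\gamma\delta/2$ across any late block on which $\chi_t\equiv1$. In any other block, $\lambda<\delta$ at some date. Since $p_{t+1}\ge(1-s_t)p_t$, the function $\lambda$ rises by at most $4\delta$ within a block. Hence $\limsup\lambda(p_t)\le9\delta$. Pinsker's inequality and $\delta\to0$ finish the proof. □

The theorem also has consequences for wealth and prices.

**Corollary 4.4.** (Growth and prices) *Let $\mathbb L=\{\bar p\}$, and let $s_t$ be nonincreasing with $\sum s_t=\infty$ and $s_t\sqrt t\to0$. Then in every play, a.s.,*

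$$\frac1T\log w_T\to0\qquad\text{and}\qquad\frac1T\sum_{t<T}\|m_t-\bar p\|\to0.$$

*If the market consists of finitely many investors, each using (1) with his own such step sizes, then $m_t\to\bar p$ a.s.*

**Proof.** We have $Z_{t+1}\le\max_a\bar p^a/p_t^a\to1$. The product of the factors $\sqrt{Q_{t+1}}/h(m_t)$ is a nonnegative martingale, hence a.s. bounded. Sum (8) and use $K(m_T)\le K(p_T)+\log(1/w_T)$ to get

$$\log\frac1{w_T}+2\sum_{t<T}\log\frac1{h(m_t)}\le o(T).$$

All terms on the left are nonnegative, and the continuous function $h$ equals 1 only at $\bar p$. This proves both limits. For the last claim, apply Theorem 4.1(b) to each investor. □

So no rival outgrows the learner at an exponential rate. And one such learner, however poor at the outset, makes prices right on average.

## 5. HOW THE LEARNER CAN BE MISLED

*Can the conditions be weakened?* We now prove necessity in Theorem 4.1. All examples have $\rho=0$, and any shocks are fair signs $\xi=\pm1$.

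**Condition (I).** Let $X=(2,1)$ surely. This market belongs to all three classes, and $\mathbb L=\{(1,0)\}$. If $\sum s_t<\infty$, then $p_t^2\ge p_0^2\prod_i(1-s_i)>0$ for all $t$. So assume (I) from now on.

**Necessity in (c).** Let $X=(1,0)$ or $(0,1)$, so that $\mathbb L=\{(\frac12,\frac12)\}$. Suppose $s_n\ge c/\log n$ for infinitely many $n$, with $c>0$. For such $n$, cut $[n/2,n]$ into stretches of $\ell=\lfloor\frac12\log_2n\rfloor$ periods. Asset 1 wins throughout a given stretch with probability at least $n^{-1/2}$. So it does in some stretch, with probability tending to 1. For large $n$, such a run multiplies $p^2$ by at most $e^{-c\ell/\log n}\le e^{-c/2}$. This occurs infinitely often a.s., which precludes convergence to $(\frac12,\frac12)$. □

The remaining examples are dividend models, $X^a=D^a(\xi)/m^a$ with $\sum_aD^a=1$. Thus $\bar p=ED$ and $w_{t+1}=w_t\langle p_t,X_{t+1}\rangle$. While $m_t=\bar p$, the share $w_t$ is a martingale.

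As long as $w_t\le b<1$, the rivals can impose any $m_t$ whose coordinates are all at least $b$, by holding $r_t=(m_t-w_tp_t)/(1-w_t)$. We therefore analyze the process in which the desired prices always prevail. On the event $\{\sup_tw_t\le b\}$ it coincides with a play, namely the one in which the rivals switch to $r_t=p_t$ once $w_t>b$.

We also use that, by (1),

$$X_{t+1}^1\ge2X_{t+1}^a\ \text{ for all }a\ne1\quad\Longrightarrow\quad\Delta p_t^1\ge s_t\,\frac{p_t^1(1-p_t^1)}{1+p_t^1}.\tag{12}$$

**Necessity in (a).** Suppose $\sum s_t^2=\infty$. Let $D=(2,1,3)/6$ or $(1,2,3)/6$. Then $\bar p=(1,1,2)/4$ and $\mathbb L=\{p:p^1=p^2\}$. The rivals alternate between two modes.

- They *wait* with $m_t=\bar p$. Then $X=(1+\xi/3,\,1-\xi/3,\,1)$.
- They *attack* with $m_t=(1,4,6)/11$. Then $X=\frac{11}{12}(4,\frac12,1)$ or $X=\frac{11}{12}(2,1,1)$.

An attack starts as soon as $p_t^1\le1/44$ and ends as soon as $p_t^1>1/22$. During it,

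$$E_t\langle p_t,X_{t+1}\rangle\le\tfrac{11}{12}(1+2p_t^1)\le1.$$

So $w_t$ is always a supermartingale, and $\sup w_t\le1/11$ with probability at least $1-11w_0$.

By (12) and (I), every attack ends. During an attack asset 2 has the lowest return, so $p^2$ does not rise. Each attack therefore raises $p^1-p^2$ by more than $1/44$. If there are infinitely many attacks, $p_t^1-p_t^2$ does not tend to zero.

Otherwise the rivals wait from some date on, with $p_t^1>1/44$. In each waiting period, (1) multiplies $p^1p^2/(p^3)^2$ by

$$1-\frac{s_t^2}{9\big[(1-s_t)\langle p_t,X_{t+1}\rangle+s_t\big]^2}\le1-\frac{s_t^2}{16}.$$

Hence $p_t^2\to0$, and again $p_t^1-p_t^2\not\to0$. Convergence thus fails with probability at least $1-11w_0$. □

**Necessity in (b).** Let $D=(2,1)/3$ or $(1,2)/3$. Then $\mathbb L=\{\bar p\}$ with $\bar p=(\frac12,\frac12)$. Suppose $s_t\sqrt t\not\to0$. By monotonicity there are $c\in(0,1)$ and an infinite set $\mathcal N$ of integers such that

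$$s_t\ge c/\sqrt n\quad\text{for all }n\in\mathcal N\text{ and }t\le3n.$$

Put $\ell_n:=\lfloor c\sqrt n/2000\rfloor$. Thin out $\mathcal N$ so that the intervals $[n,3n]$ are disjoint and $\sum_{\mathcal N}2^{-\ell_n}\le w_0<1/10$.

The rivals keep $m_t=\bar p$, with one exception. If $n\in\mathcal N$ and $w_{2n}\le e^{-2\ell_n}$, they attack with $m_t=(1,4)/5$ for $\ell_n$ periods from date $2n$. The returns are then $(\frac{10}3,\frac5{12})$ or $(\frac53,\frac56)$. So (12) applies, and up to the end of the attack

$$w_t\le e^{-2\ell_n}(10/3)^{\ell_n}\le2^{-\ell_n}.$$

Between attacks $w_t$ is a martingale. By Ville's inequality, $\sup w_t\le1/5$ with probability at least $1-10w_0$. We show that on this event, a.s., $x_t:=p_t^1-p_t^2$ does not tend to zero.

On $[n,2n)$ with $n\in\mathcal N$, prices equal $\bar p$. With $y_t:=\xi_{t+1}x_t\in[-1,1]$,

$$w_{t+1}=w_t(1+y_t/3),\qquad\Delta x_t=s_t\xi_{t+1}\frac{1-y_t^2}{3+y_t}.$$

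From $\log(1+z)\le z-z^2/2+z^3/3$ we get $\Delta\log w_t\le y_t/3-y_t^2/24$. Further,

$$\frac{\Delta(x_t^2)}{s_t}=\frac{2y_t}3-\frac{2y_t^2(1+3y_t)}{3(3+y_t)}+s_t\frac{(1-y_t^2)^2}{(3+y_t)^2}\ \ge\ \frac{2y_t}3-y_t^2+\frac{s_t}{16}.$$

Let $S:=\sum y_t$ and $U:=\sum x_t^2$, both over $n\le t<2n$. Since $1/s_t$ is nondecreasing, summation by parts gives $\sum\Delta(x_t^2)/s_t\le x_{2n}^2/s_{2n-1}$. Therefore

$$\log\frac{w_{2n}}{w_n}\le\frac S3-\frac U{24},\qquad U-\frac{2S}3\ge\Big(\frac c{16}-\frac{x_{2n}^2}c\Big)\sqrt n.$$

Because $\cosh z\le e^{z^2/2}$, we have $E\exp(\pm S/8-U/128)\le1$. By the Markov inequality and Borel–Cantelli, a.s. $|S|\le U/16+16\log n$ for all large $n\in\mathcal N$.

Now suppose $x_t\to0$. Then $U\ge(3c/50-o(1))\sqrt n$, and so

$$\log w_{2n}\le-U/48+O(\log n)\le-(c/800-o(1))\sqrt n.$$

For all large $n\in\mathcal N$ this is below $-2\ell_n$, so the attack takes place. Eventually $p_t^1\in[\frac13,\frac23]$. By (12), the attack then raises $p^1$ by at least $\ell_nc/(8\sqrt n)$, which tends to $c^2/16000>0$. This contradicts $x_t\to0$, and Theorem 4.1 is proved. □

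**Remark.** Under price impact, monotonicity cannot simply be dropped. In the last market take $p_0^1=0.9$. Let $s_t=1/(t+2)$ at multiples of an integer $k$, and $s_t=2^{-t-4}$ otherwise. Then (2) holds. The rivals impose $(1,4)/5$ at multiples of $k$ and $\bar p$ at other dates.

By (12), $p_t^1>3/4$ for ever. So at the other dates

$$E_t\sqrt{w_{t+1}/w_t}\le\tfrac12\big(\sqrt{7/6}+\sqrt{5/6}\big)<1.$$

For large $k$, the sequence $(\sqrt{w_{kj}})_j$ is therefore a supermartingale, and within a cycle $w_t$ grows by at most $(10/3)^k$. For small $w_0$ the scheme remains feasible for ever with probability close to 1.

## 6. CONCLUDING REMARKS

Rule (1) can be viewed in three ways. As an algorithm fed with exogenous returns, it needs no moment condition and tolerates steps of order $o(1/\log t)$. As behavior in a market, it must be more cautious: rivals profit from the learner's fluctuations and can spend the profit on misleading him. As a route to equilibrium, it leads to the equilibrium prices once everybody adopts it, under the conditions of Corollary 4.4.

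Some limits should be kept in mind. Shocks are i.i.d., each yield depends only on the capital in its own asset, and long-lived assets require an interior equilibrium. The rivals of Section 5 are feasible, but they are not claimed to maximize anything. Finally, Corollary 4.4 allows the learner's share to vanish slowly, so it does not assert survival in the sense of [1], [14].
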